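\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[english]{babel}

\newtheorem{Th}{Theorem}
\newtheorem{Lem}[Th]{Lemma}
\theoremstyle{definition}
\newtheorem{Def}[Th]{Definition}

\newcommand{\Prob}{\mathbf P}
\newcommand{\Esp}{\mathbf E}
\newcommand{\cA}{\mathcal A}
\newcommand{\cC}{\mathcal C}
\newcommand{\cL}{\mathcal L}
\newcommand{\cR}{\mathcal R}

\title{Stationary variable length Markov chains\\ as dynamical sources: a proof by ranks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
C\'enac, Chauvin, Paccaut and Pouyanne proved that a stationary Variable Length Markov Chain (VLMC), with a finite alphabet and at most countably many contexts, is produced in reversed time by an explicit piecewise affine mapping $T$ of the unit interval, and that $T$ preserves Lebesgue measure. We give a short proof by coupling. The past of the chain at time $n$ is ranked in alphabetical order, ties being broken at random. This rank is uniformly distributed, and $T$ sends the rank at time $n+1$ to the rank at time $n$. Both assertions follow at once. The stationary measure may have atoms and the transition probabilities may vanish.
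\end{abstract}

\tableofcontents

\section{Introduction}

There are two usual ways to produce a random text on a finite alphabet $\cA$. A \emph{chain} draws each letter according to a law that depends on the letters already written. A \emph{dynamical source} draws a single point of $[0,1]$, iterates a mapping, and records which subinterval is visited at each step. This note is about the passage from the first description to the second.

Chains that depend on their whole past are studied by Harris~\cite{Harris}, who encodes this past as a real number and works with its distribution function. Rissanen~\cite{Rissanen} considers models in which only a suffix of the past matters. This suffix, the \emph{context}, has a length that depends on the past itself, and B\"uhlmann and Wyner~\cite{BW} call such models Variable Length Markov Chains (VLMC). For dynamical sources we refer to Cl\'ement, Flajolet and Vall\'ee~\cite{CFV}.

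C\'enac, Chauvin, Paccaut and Pouyanne~\cite{CCPP} connect the two notions. Given a stationary VLMC with at most countably many contexts, they attach an interval $I_w$ to each word $w$, and define a mapping $T$ that stretches $I_{\alpha c}$ affinely onto $I_c$, for letters $\alpha$ and contexts $c$. Their main result \cite[Theorem~3.22]{CCPP} states that $T$ preserves Lebesgue measure and that the corresponding source emits the letters of the chain in reversed order, in distribution. Their proof determines the images of all the intervals $I_w$, identifies by induction the points that emit a given word, and obtains invariance from a separate computation.

Collet and Galves~\cite{CG} take another route, which is the closest to ours. They conjugate the shift to a mapping of the interval by means of the distribution function of the past for the alphabetical order. This requires inverting that function. They work with a measure without atoms and with transition probabilities that are continuous and bounded away from zero.

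We prove the theorem of~\cite{CCPP} in its full generality (Theorem~\ref{main}), by placing the chain and an orbit of $T$ on the same probability space. Let $X_n$ be the letter written at time $n$, and let $\xi_n\in[0,1]$ be the rank of the past $X_nX_{n-1}\cdots$ among all possible pasts, with ties broken at random. Then $\xi_n$ is uniform and, almost surely,
\[
\xi_n\in I_{X_n},\qquad T\xi_{n+1}=\xi_n .
\]
Thus $T$ sends a uniform variable to a uniform variable, and the orbit of $\xi_N$ spells $X_NX_{N-1}\cdots X_0$. These are the two assertions of the theorem.

The use of the distribution function of the past comes from \cite{Harris} and~\cite{CG}. Random tie-breaking is the classical distributional transform, see R\"uschendorf~\cite{Rusch}. Our contribution is to observe that, with ties broken, the mapping of~\cite{CCPP} can be evaluated directly along the trajectory, and nothing has to be inverted. No result of these papers is used in the proof.

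Section~\ref{sec:def} recalls the definitions. The whole proof is in Section~\ref{sec:proof}. Section~\ref{sec:ex} treats an example with an atom, and Section~\ref{sec:rem} compares the argument with the earlier ones.

\section{Context trees, chains and the associated source}
\label{sec:def}

The objects of this section are those of~\cite{CCPP}.

\subsection{Words, contexts and chains}

The alphabet $\cA$ is finite and totally ordered. We write $\cL$ and $\cR$ for the sets of left-infinite and right-infinite words, with their product $\sigma$-algebras, and $\overline w$ for the reversal of a word $w$. An infinite word counts as a prefix of itself. For finite or right-infinite words, $v<w$ means that $v$ and $w$ differ at some position and that $v$ has the smaller letter at the first such position. This is a total order on $\cR$.

A \emph{context tree} is a tree of finite words in which every internal node has $|\cA|$ children, and whose set $\cC$ of leaves and infinite branches is at most countable. The elements of $\cC$ are the \emph{contexts}. Every word of $\cR$ has exactly one context as a prefix. Each context $c$ carries a probability measure $q_c$ on $\cA$.

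\begin{Def}[Stationary VLMC]
The VLMC defined by these data is the Markov chain $(U_n)_{n\ge0}$ on $\cL$ such that $U_{n+1}=U_nX_{n+1}$ and
\[
\Prob(X_{n+1}=\alpha\mid U_n)=q_c(\alpha),
\]
where $c$ is the context that is a prefix of $\overline{U_n}$. The last letter of $U_0$ is denoted by $X_0$. The chain is \emph{stationary} when all the $U_n$ have the same law $\pi$.
\end{Def}

We fix a stationary VLMC for the rest of the paper.

\subsection{The intervals and the mapping $T$}

Let $I=[0,1]$ and let $|\cdot|$ denote Lebesgue measure. For each $n$, cut $I$ into consecutive intervals $I_w$, $w\in\cA^n$, arranged in alphabetical order, with lengths $|I_w|=\pi(\cL\overline w)$. They are open on the left and closed on the right, except that the first one also contains $0$. These partitions are nested. For $r\in\cR$, let $I_r$ be the intersection of the $I_w$ over the finite prefixes $w$ of $r$. The endpoints of $I_w$ are $a_w$ and $a_w+|I_w|$, where
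\begin{equation}\label{ends}
a_w=\Prob(\overline{U_0}<w),\qquad |I_w|=\Prob(w\text{ is a prefix of }\overline{U_0}).
\end{equation}
This holds by construction for finite $w$, and by monotone limits for infinite $w$.

Each point of $I$ lies in exactly one $I_r$, hence in exactly one $I_{\alpha c}$ with $\alpha\in\cA$ and $c\in\cC$. Let $E$ be the countable set of all the endpoints $a_{\alpha c}$ and $a_{\alpha c}+|I_{\alpha c}|$.

\begin{Def}[Associated source]\label{source}
The coding function $\rho:I\to\cA$ equals $\alpha$ on $I_\alpha$. The mapping $T:I\to I$ stretches $I_{\alpha c}$ onto $I_c$:
\begin{equation}\label{T}
Tx=a_c+\frac{|I_c|}{|I_{\alpha c}|}\,(x-a_{\alpha c})\qquad\text{for }x\in I_{\alpha c}\setminus E .
\end{equation}
\end{Def}

The mapping of \cite[Definition~3.16]{CCPP} satisfies \eqref{T} and is left continuous. We allow arbitrary values on $E$. Since $E$ and $\cC$ are countable, $T$ is a Borel mapping whatever these values are.

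\section{Ranks in a stationary VLMC}
\label{sec:proof}

\subsection{Definition of the ranks}

Enlarging the probability space if necessary, take a variable $V$ uniform on $I$ and independent of the chain, and set
\[
Z_n=(\overline{U_n},V)\in\cR\times I .
\]
One may think of $V$ as an extra symbol placed after the infinite word $\overline{U_n}$. Accordingly, we order $\cR\times I$ by comparing the words first, and the numbers when the words are equal. We write $\alpha(r,v)=(\alpha r,v)$, and we denote by $[w]$ the set of pairs $(r,v)$ such that $w$ is a prefix of $r$. The $Z_n$ all have the same law, $Z_{n+1}=X_{n+1}Z_n$, and the map $z\mapsto\alpha z$ is strictly increasing.

\begin{Def}[Rank]
Let $F(z)=\Prob(Z_0\le z)$. The \emph{rank} at time $n$ is $\xi_n=F(Z_n)$.
\end{Def}

The order is a Borel relation, so $F$ is measurable by Fubini's theorem.

\subsection{Properties of the ranks}

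The first lemma is the classical probability integral transform. We include the usual symmetry argument.

\begin{Lem}\label{uniform}
Each $\xi_n$ is uniformly distributed on $I$.
\end{Lem}

\begin{proof}
Take $k$ further independent copies of $Z_n$. Then $\Esp(\xi_n^k)$ is the probability that $Z_n$ is the largest of these $k+1$ variables. Their second coordinates are almost surely distinct, so this probability is $1/(k+1)$ by symmetry. These are the moments of the uniform law, and a law on $I$ is determined by its moments.
\end{proof}

The second lemma says that $T$ erases the most recent letter and that $\rho$ reads it.

\begin{Lem}\label{erase}
Let $\alpha\in\cA$ and $z\in\cR\times I$. If $F(\alpha z)\notin E$, then
\[
\rho\bigl(F(\alpha z)\bigr)=\alpha\qquad\text{and}\qquad T\bigl(F(\alpha z)\bigr)=F(z).
\]
\end{Lem}

\begin{proof}
Let $c$ be the context such that $z\in[c]$. By stationarity, the independence of $V$ and the transition rule, every Borel set $B\subseteq[c]$ satisfies
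\begin{equation}\label{step}
\Prob(Z_0\in\alpha B)=\Prob(Z_1\in\alpha B)=\Prob(X_1=\alpha,\ Z_0\in B)=q_c(\alpha)\,\Prob(Z_0\in B).
\end{equation}
For $B=[c]$, this reads $|I_{\alpha c}|=q_c(\alpha)|I_c|$.

Now take $B=\{z'\in[c]:z'\le z\}$. A pair is $\le z$ exactly when its word is $<c$ or it belongs to $B$. Likewise, a pair is $\le\alpha z$ exactly when its word is $<\alpha c$ or it belongs to $\alpha B$. Hence, by \eqref{ends} and~\eqref{step},
\begin{equation}\label{affine}
F(\alpha z)-a_{\alpha c}=\Prob(Z_0\in\alpha B)=q_c(\alpha)\,\Prob(Z_0\in B)=q_c(\alpha)\bigl(F(z)-a_c\bigr).
\end{equation}
The second term lies between $0$ and $|I_{\alpha c}|$, and strictly so because $F(\alpha z)\notin E$. Therefore $F(\alpha z)\in I_{\alpha c}\subseteq I_\alpha$, which is the first claim. Moreover $|I_{\alpha c}|>0$, so $q_c(\alpha)>0$ and the slope in \eqref{T} is $1/q_c(\alpha)$. Dividing \eqref{affine} by $q_c(\alpha)$ gives the second claim.
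\end{proof}

\subsection{The chain as a dynamical source}

\begin{Th}[C\'enac, Chauvin, Paccaut, Pouyanne]\label{main}
Let $(U_n)_{n\ge0}$ be a stationary VLMC on a finite alphabet, with at most countably many contexts. Let $(X_n)_{n\ge0}$ be its process of last letters, and let $\rho$ and $T$ be as in Definition~\ref{source}.

\emph{(i)} Lebesgue measure is $T$-invariant.

\emph{(ii)} If $\xi$ is uniform on $I$, then $(X_n)_{n\ge0}$ and $(\rho(T^n\xi))_{n\ge0}$ are symmetrically distributed. That is, for every $N\ge0$, the words
\[
\rho(\xi)\,\rho(T\xi)\cdots\rho(T^N\xi)\qquad\text{and}\qquad X_NX_{N-1}\cdots X_0
\]
have the same law.
\end{Th}

\begin{proof}
By Lemma~\ref{uniform}, almost surely no $\xi_n$ belongs to the countable set $E$. The first letter of $Z_n$ is $X_n$, and $Z_{n+1}=X_{n+1}Z_n$. So Lemma~\ref{erase} gives, almost surely,
\begin{equation}\label{coupling}
\rho(\xi_n)=X_n\quad\text{and}\quad T\xi_{n+1}=\xi_n\qquad\text{for all }n\ge0 .
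\end{equation}

(i) Both $\xi_1$ and $T\xi_1=\xi_0$ are uniform.

(ii) The variable $\xi_N$ has the same law as $\xi$, and $\rho(T^k\xi_N)=\rho(\xi_{N-k})=X_{N-k}$ for $0\le k\le N$.
\end{proof}

\section{An example: a comb with an atom}
\label{sec:ex}

The following instance of the infinite comb of \cite[Section~4.1]{CCPP} shows what $V$ is for. Take $\cA=\{0,1\}$, with contexts $0^\infty$ and $0^n1$, $n\ge0$. Set $q_{0^\infty}(0)=1$ and $q_{0^n1}(0)=1/2$. The Dirac mass at the null sequence is stationary, and so is the law of fair coin tossing. Let $\pi$ be their average. For $r=r_0r_1\cdots$,
\[
F(r,v)=\frac v2\quad\text{if }r=0^\infty,\qquad
F(r,v)=\frac12+\sum_{k\ge0}\frac{r_k}{2^{k+2}}\quad\text{otherwise.}
\]
The coding intervals are $I_0=[0,3/4]$ and $I_1=(3/4,1]$, and the left continuous version of $T$ is
\[
Tx=\begin{cases}
x&\text{on }[0,1/2],\\
2x-1/2&\text{on }(1/2,3/4],\\
2x-1&\text{on }(3/4,1].
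\end{cases}
\]
With probability $1/2$ the chain writes only zeros. Without tie-breaking, its rank would then equal $1/2$ and could not be uniform. The variable $V$ spreads this atom over $I_{0^\infty}=[0,1/2]$, where $T$ is the identity. On the remaining event the rank does not depend on $V$, and $T$ acts as a rescaled doubling map.

\section{Some remarks on the earlier proofs}
\label{sec:rem}

\subsection{Following the intervals}

The proof in~\cite{CCPP} rests on the equality $T(I_{\alpha w})=I_w$ (Lemma~3.17 there). It is obtained by comparing two ordered partitions when $w$ is outside the tree, and by a decomposition over contexts when $w$ is inside. An induction on words then gives (ii), while (i) needs the measures of preimages (Lemma~3.19 and Corollary~3.20 there). Here these steps are replaced by the single computation~\eqref{affine}, which is the same for finite and infinite contexts and yields both assertions.

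Vanishing transition probabilities need no special care either, since the rank almost surely avoids the intervals $I_{\alpha c}$ of length zero. By contrast, the equality above has to be weakened in that case. In Section~\ref{sec:ex}, for instance, $T(I_{10})=(1/2,3/4]$ is only a part of $I_0$.

\subsection{Conjugating the shift}

When $\pi$ has no atom, $F(r,v)$ does not depend on $v$ and is the function $h$ of Collet and Galves. Formula~\eqref{affine} is then the piecewise affine counterpart of \cite[Lemma~4.4]{CG}. They first show that $h$ is continuous, surjective and invertible outside a countable set \cite[Proposition~4.2]{CG}. They then define their mapping by conjugacy, compute its derivative, and deduce that it is piecewise affine for a VLMC with almost surely finite contexts \cite[Theorems~4.3 and~5.4]{CG}. This also gives regularity results for chains of infinite order, which we do not address. For Theorem~\ref{main}, none of these properties of $h$ is needed, because Lemma~\ref{erase} only evaluates $T$ at points that are already given as ranks.

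\end{document}
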